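\documentclass[times,sort,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newenvironment{myproof}[1]{\paragraph{\textnormal{\textbf{Proof of #1}}}}{\hfill$\square$}
\setlist[enumerate]{label=$\mathrm{(\roman*)}$}
\def\tr{\operatorname{tr}}\def\var{\operatorname{var}}\def\sign{\operatorname{sign}}\def\gap{\operatorname{gap}}
\def\E{\mathbb E}\def\eps{\varepsilon}\def\T{^\top}\def\cF{\mathcal F}\def\cG{\mathcal G}
\def\A{\mathbf A}\def\B{\mathbf B}\def\bC{\mathbf C}\def\D{\mathbf D}\def\G{\mathbf G}
\def\bH{\mathbf H}\def\I{\mathbf I}\def\J{\mathbf J}\def\K{\mathbf K}\def\M{\mathbf M}
\def\bP{\mathbf P}\def\Q{\mathbf Q}\def\R{\mathbf R}\def\bS{\mathbf S}\def\U{\mathbf U}
\def\V{\mathbf V}\def\W{\mathbf W}\def\X{\mathbf X}\def\Y{\mathbf Y}\def\Z{\mathbf Z}
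\def\ba{\mathbf a}\def\brho{\boldsymbol\rho}\def\btau{\boldsymbol\tau}
\def\bSig{\boldsymbol\Sigma}\def\bz{\boldsymbol\zeta}\def\bet{\boldsymbol\eta}

\begin{document}
\begin{frontmatter}
\title{Limiting spectral distribution of large dimensional rank correlation matrices\\ under arbitrary dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In this paper, we determine the asymptotic spectrum of Spearman's rank correlation matrix when the dimension is proportional to the sample size $n$ and the copula is arbitrary. The spectrum is given by a deterministic matrix equation if and only if distinct observations are nearly orthogonal after whitening. The same equivalence holds for Kendall's matrix and for sample covariance matrices. The condition is satisfied by every Gaussian, elliptical and Archimedean copula and by every mixture of $o(n)$ log-concave distributions, however strong the correlations are. When it fails, a variational formula reduces the spectrum of Spearman's matrix to a sparse model. We also characterize the populations that obey the generalized Mar\v{c}enko--Pastur law. The main tool is a dimension-free, two-sided inequality for the log-determinant of a sum of independent positive semidefinite matrices.
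\end{abstract}
\end{frontmatter}

\section{Introduction}
Spearman's rho and Kendall's tau are the usual substitutes for Pearson's correlation when the data are heavy-tailed or are observed through unknown monotone transformations. Their distribution depends on the population only through its copula. A basic question is therefore how the copula determines their eigenvalues when the dimension $p$ is proportional to the sample size $n$.

For independent features, Bai and Zhou \cite{BZ} and Bandeira et al.\ \cite{BLR} found the limiting spectral distribution (LSD) of Spearman's and Kendall's matrices, respectively. For dependent features, the known results concern particular models. Li et al.\ \cite{LWW} treated Kendall's matrix for weakly dependent data, including Gaussian copulas whose correlation matrix has bounded spectral norm. For these copulas, Wu and Wang \cite{WW} proved that Spearman's matrix follows a generalized Mar\v{c}enko--Pastur law. Bouchaud et al.\ \cite{BBES} recently studied scale mixtures. The argument of \cite{WW} has two parts. The first replaces the ranks by independent bounded vectors and is valid for every copula. The second uses the Gaussian assumption and the norm bound to show that quadratic forms in these vectors concentrate.

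Such concentration is the standard hypothesis for the Mar\v{c}enko--Pastur law \cite{MP}, both globally \cite{BZ,PP} and locally \cite{FMPW}. Results on elliptical and mixture models \cite{EK,BGC,LC} require it conditionally on a latent variable. For isotropic vectors, Yaskov \cite{Yas} gave a necessary and sufficient condition, stated in terms of the random resolvent of the sample. A single strong factor already destroys the concentration and changes the LSD of Spearman's matrix (Example \ref{ex2}), and a general copula offers no latent variable to condition on.

Here we assume no concentration. We show that a deterministic matrix equation describes Spearman's and Kendall's matrices exactly when a near-orthogonality condition holds (Theorem \ref{thm:rank}). For Spearman's matrix, the condition can be checked from the ranks. We verify it for the classical copula families, with no restriction on their parameters (Theorem \ref{thm:fam}). We then give a formula for Spearman's matrix that holds for every copula (Theorem \ref{thm:all}). The method applies to general sums of independent matrices (Theorem \ref{thm:gen}), and it yields a necessary and sufficient condition on the population for the generalized Mar\v{c}enko--Pastur law (Theorem \ref{thm:mp}).

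The matrix equation itself is not new. It defines an operator-valued free compound Poisson law \cite{Spe}. Its rank-one form appears in the replica calculation of Malzahn and Opper \cite{MO}, and in Niu et al.\ \cite{NLLM} for sample sizes much larger than the dimension. Comparisons with operator-valued free models were developed in \cite{BBH,BH} for Gaussian matrices and for sums of small terms, whereas our summands have the same order as the bulk eigenvalues. Our contribution is to find exactly when the equation is valid in this regime and what replaces it otherwise. The proofs borrow the interpolation method from spin glass theory \cite{Gue,FL}, its adaptive version \cite{BM}, and the energy increment argument behind regularity lemmas \cite{LS}.

Section \ref{sec2} writes both rank correlation matrices as sums of independent matrices. Section \ref{sec3} introduces the matrix equation and the log-determinant inequality. Section \ref{sec4} contains the results on the LSD, and Section \ref{sec5} compares them with the classical theory. The proofs are given in the Appendix.

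\section{Spearman's and Kendall's rank correlation matrices}\label{sec2}
We write $\|\cdot\|_2$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm and $\preceq$ for the positive semidefinite order. The empirical spectral distribution of $\bS$ is $F^{\bS}$, and $L$ is the L\'evy distance. Constants $C,c>0$ do not depend on $n$.

Let $\X_1,\ldots,\X_n\in\mathbb R^p$ be independent and identically distributed (i.i.d.) with continuous marginal distribution functions $F_1,\ldots,F_p$. Their law may change with $n$, and in all asymptotic statements $p/n\to y\in(0,\infty)$. Let $r_{ij}$ be the rank of $x_{ij}$ within the $j$th feature, and put
\[
\R=\Big(\sqrt{\tfrac{12}{n^2-1}}\big(r_{ij}-\tfrac{n+1}2\big)\Big)_{n\times p},\qquad \A_{ik}=\sign(\X_i-\X_k).
\]
Spearman's and Kendall's matrices are
\[
\brho_n=\frac1n\R\T\R,\qquad \btau_n=\frac1{n(n-1)}\sum_{i\ne k}\A_{ik}\A_{ik}\T .
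\]
For $k\neq i$, define
\[
\A_i=\E(\A_{ik}\mid\X_i)=\big(2F_j(x_{ij})-1\big)_{j\le p},\qquad \K_i=\E(\A_{ik}\A_{ik}\T\mid\X_i).
\]
The population matrices are $\brho=3\E\A_1\A_1\T$ and $\btau=\E\K_1$.

\begin{proposition}\label{prop:red}
Let $\W_n=3n^{-1}\sum_i\A_i\A_i\T$ and $\hat\btau_n=2n^{-1}\sum_i\K_i-\btau$. For every copula, $L(F^{\brho_n},F^{\W_n})\to0$ almost surely and $L(F^{\btau_n},F^{\hat\btau_n})\to0$ in probability.
\end{proposition}

The first statement is Theorem 2 of \cite{WW}. Both approximations have the form
\begin{equation}\label{model}
\bS=\B+\sum_{i=1}^n\Z_i ,
\end{equation}
where $\B$ is deterministic and symmetric, and the $\Z_i$ are i.i.d.\ copies of a real matrix $\Z\succeq0$ with $\E\tr\Z<\infty$.

\section{A matrix equation and its log-determinant}\label{sec3}
For the model \eqref{model}, define
\[
\Psi(\Q)=n\E\log\det(\I+\Z^{1/2}\Q\Z^{1/2}),\qquad
\Gamma(\Q)=n\E\big\{\Z^{1/2}(\I+\Z^{1/2}\Q\Z^{1/2})^{-1}\Z^{1/2}\big\}.
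\]
On $\Q\succeq0$, the function $\Psi$ is concave with gradient $\Gamma$, and $0\preceq\Gamma(\Q)\preceq n\E\Z$. Consider the equation
\begin{equation}\label{mde}
\M=\{\B-z\I+\Gamma(\M)\}^{-1}.
\end{equation}

\begin{proposition}\label{prop:mde}
Let $\B\succeq b\I$.
\begin{enumerate}
\item For $z\in\mathbb C\setminus[b,\infty)$, the iteration of \eqref{mde} started at zero converges to a solution $\M(z)$, which is analytic in $z$. For real $z<b$, it is the only positive definite solution.
\item $\tr\M(z)/p$ is the Stieltjes transform of a distribution $\mu(\B,\Z)$ on $[b,\infty)$ with mean at most $\tr(\B+n\E\Z)/p$.
\item If $b>0$, then
\[
p\int\log x\,d\mu(\B,\Z)=\min_{\Q\succ0}\cF(\Q)=\cF\{\M(0)\},\qquad \cF(\Q)=\Psi(\Q)+\tr(\B\Q)-\log\det\Q-p .
\]
\end{enumerate}
\end{proposition}

Let $\bS^\circ=\B+\sum_{i=1}^N\Z_i$, where $N$ is an independent Poisson variable with mean $n$. For $\B\succ0$ and $\Q\succeq0$, put
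\[
\gap(\B,\Z)=p\int\log x\,d\mu(\B,\Z)-\E\log\det\bS^\circ,\qquad
\Delta_{\Z}(\Q)=n^2\,\E\{\tr(\Q\Z_1\Q\Z_2)\}^2 .
\]
The next result holds for all $n$ and $p$.

\begin{theorem}\label{thm:det}
If $\B\succ0$, then
\begin{equation}\label{upper}
0\le\gap(\B,\Z)\le\tfrac14\Delta_{\Z}(\B^{-1}).
\end{equation}
Moreover, let $\check\Z$ be a function of $\Z$ that has rank at most $r$, satisfies $0\preceq\check\Z\preceq\Z$, and vanishes when $\tr(\B^{-1}\Z)>\ell$. Then
\begin{equation}\label{lower}
\gap(\B,\Z)\ge\frac{\Delta_{\check\Z}\{(\B+n\E\Z)^{-1}\}}{4r(1+\ell)^4}.
\end{equation}
\end{theorem}

For instance, take $\B=t\I$ and $\Z=\Y\Y\T$, with $\|\Y\|_2$ and $\|n\E\Y\Y\T\|$ bounded. Then the gap has the exact order $n^2\E(\Y_1\T\Y_2)^4$. The ratio of the two bounds tends to one as $t\to\infty$, so the constant $1/4$ is optimal.

\section{Limiting spectral distribution}\label{sec4}
We begin with the general model.

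\begin{theorem}\label{thm:gen}
In the model \eqref{model}, assume that $\B\succeq0$, $\tr\B=O(p)$, and $\tr\Z$ is uniformly integrable in $n$. Let $\Q_0=(\I+\B+n\E\Z)^{-1}$. Then $L\{F^{\bS},\mu(\B,\Z)\}\to0$ in probability if and only if
\begin{equation}\label{cond}
n\Pr\{\tr(\Q_0\Z_1\Q_0\Z_2)>\eps\}\to0\quad\text{for every }\eps>0.
\end{equation}
\end{theorem}

For $\Z=\Y\Y\T$, the trace in \eqref{cond} is $(\Y_1\T\Q_0\Y_2)^2$. The condition thus says that a typical whitened observation is nearly orthogonal to all the others.

Write $\mu_n^{\rho}=\mu(\mathbf 0,3\A_1\A_1\T/n)$ and $\mu_n^{\tau}=\mu(-\btau,2\K_1/n)$. Their equations are, respectively,
\[
\M^{-1}=-z\I+\E\frac{3\A_1\A_1\T}{1+3\A_1\T\M\A_1/n},\qquad
\M^{-1}=-z\I-\btau+2\E\big\{\K_1(\I+2\M\K_1/n)^{-1}\big\}.
\]
Define
\[
\delta_n^\rho=\frac1{n^3}\E\{\A_1\T(\I+\brho)^{-1}\A_2\}^4,\qquad
\delta_n^\tau=\frac1{n^3}\E\big[\tr\{(\I+\btau)^{-1}\K_1(\I+\btau)^{-1}\K_2\}\big]^2 .
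\]
A sample counterpart of $\delta_n^\rho$ is $\hat\delta_n=n^{-1}\sum_{i\ne k}H_{ik}^4$, where $\bH=\R(\R\T\R+n\I)^{-1}\R\T$.

\begin{theorem}\label{thm:rank}
For an arbitrary sequence of copulas, the following are equivalent:
\begin{enumerate}
\item $L(F^{\brho_n},\mu_n^\rho)\to0$ in probability;
\item $\delta_n^\rho\to0$;
\item $\hat\delta_n\to0$ in probability.
\end{enumerate}
Likewise, $L(F^{\btau_n},\mu_n^\tau)\to0$ in probability if and only if $\delta_n^\tau\to0$. In both cases the convergence of the L\'evy distance, when it holds, is almost sure.
\end{theorem}

These conditions do not limit the strength of the dependence.

\begin{theorem}\label{thm:fam}
We have $\delta_n^\rho\to0$ and $\delta_n^\tau\to0$ in each of the following cases.
\begin{enumerate}
\item The copula is exchangeable.
\item The copula is that of a mixture of $m=o(n)$ distributions, each of the form
\[
\big(g_1(\xi,\eta_1),\ldots,g_p(\xi,\eta_p)\big).
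\]
Here $\xi\in\mathbb R^r$ has independent coordinates and $r$ is fixed. The vector $\bet=(\eta_j)$ is independent of $\xi$, and is either log-concave or a linear image of the uniform distribution on the unit sphere of some $\mathbb R^q$, $q\ge2$. Each $g_j$ is measurable, and is monotone in each argument when the others are fixed, in a direction that may depend on the others. The functions and the laws may vary with $n$ and with the component.
\end{enumerate}
\end{theorem}

Case (i) contains all Archimedean copulas. Case (ii) contains all Gaussian and elliptical copulas, by taking $g_j(\xi,\eta)=\xi\eta$. It also contains one-factor copulas with stochastically monotone links and mixtures of $o(n)$ Gaussian laws with arbitrary parameters. The order $o(n)$ cannot be improved.

\begin{example}\label{ex1}
Let $\mathbf h$ be a uniformly chosen row of a $p\times p$ Hadamard matrix, and let $\X=\xi\mathbf h$ with an independent $\xi\sim U[-1,1]$. This is a mixture of $p$ log-concave laws, with $\A_i=\X_i$, $\brho=\I$ and $\delta_n^\rho\to y^3/400$. The matrix $\W_n$ is diagonal in the Hadamard basis. Hence the LSD of $\brho_n$ is the classical compound Poisson law with rate $1/y$ and jumps $3y\xi^2$. In contrast, $\mu_n^\rho$ tends to the free compound Poisson law with the same parameters.
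\end{example}

In this example each observation is sparse in a fixed basis. We now show that sparsity is the only obstruction, and we describe its effect. Let $\Y=\sqrt{3/n}\,\A_1$. Call a function $\U$ of $\Y$ \emph{$k$-sparse} if there is a deterministic set of at most $kn$ vectors such that $\U$ is always a linear combination of at most $k$ of them. Call a decomposition $\Y=\U+\V$ \emph{$(k,\eps)$-regular} if $\U$ is $k$-sparse, $\max(\|\U\|_2,\|\V\|_2)\le\|\Y\|_2$, and
\begin{equation}\label{regular}
\E(\V\T\U')^2\le\eps\quad\text{for every $k$-sparse $\U'$ with }\|\U'\|_2\le1 .
\end{equation}
With i.i.d.\ copies $(\U_i,\V_i)$ and $N$ as above, put
\[
\cG_t(\Q,\D)=\E\log\det\Big(t\I+\D+\sum_{i=1}^N\frac{\U_i\U_i\T}{1+\V_i\T\Q\V_i}\Big)+n\E\log(1+\V\T\Q\V)-\tr(\Q\D).
\]

\begin{theorem}\label{thm:all}
For every copula and every $\eps>0$, there is a $(k,\eps)$-regular decomposition with $k\le4^{p/(n\eps)}$. For any $(k,\eps)$-regular decomposition and any $t>0$, almost surely,
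\begin{equation}\label{general}
\int\log(x+t)\,dF^{\brho_n}(x)=\frac1p\inf_{0\preceq\Q\preceq\I/t}\ \sup_{\D\succeq0}\ \cG_t(\Q,\D)+O(\sqrt\eps)+o(1).
\end{equation}
The implied constant depends only on $t$ and $y$, and the $o(1)$ term does not depend on the decomposition.
\end{theorem}

The sparsity $k$ is bounded independently of the dimension. We may also let $\eps\to0$, so that the error vanishes while $k$ grows as slowly as we like. Then the LSD of $\brho_n$ exists if and only if the variational term in \eqref{general} converges for every $t>0$, and this limit determines the LSD. When $\U=0$, the variational term is that of Proposition \ref{prop:mde}(iii).

\section{Discussions}\label{sec5}
Theorem \ref{thm:gen} also covers the two other classical matrices. For the sample covariance matrix, take $\Z=\Y\Y\T$ with $\Y=(\X-\E\X)/\sqrt n$, assuming that $\|\Y\|_2^2$ is uniformly integrable. Centering at the sample mean is a rank-one change. For Pearson's matrix, standardize the features and assume that their squares are uniformly integrable. The sample variances then tend to one in mean, uniformly over the features, so rescaling by them changes the matrix by $o_P(1)$ in normalized trace norm.

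It remains to ask when the answer is the classical one. Let $\bS=\sum_{i\le n}\Y_i\Y_i\T$ and $\bSig=n\E\Y\Y\T$. Let $\nu_n$ be the generalized Mar\v{c}enko--Pastur law with ratio $y_n=p/n$ and population spectrum $F^{\bSig}$, whose Stieltjes transform satisfies
\[
m=\int\frac{dF^{\bSig}(x)}{x(1-y_n-y_nzm)-z}.
\]

\begin{theorem}\label{thm:mp}
Assume that $\|\Y\|_2^2$ is uniformly integrable. Then, for every $t>0$,
\[
\int\log(x+t)\,dF^{\bS}\le\int\log(x+t)\,d\nu_n+o_P(1).
\]
Moreover, $L(F^{\bS},\nu_n)\to0$ in probability if and only if both of the following hold:
\begin{enumerate}
\item $n\Pr\{|\Y_1\T(\I+\bSig)^{-1}\Y_2|>\eps\}\to0$ for every $\eps>0$;
\item $\Y\T f(\bSig)\Y-\E\{\Y\T f(\bSig)\Y\}\to0$ in probability for every $f\in C_0[0,\infty)$.
\end{enumerate}
\end{theorem}

With $\Y=\sqrt{3/n}\,\A_1$ and $\bSig=\brho$, this identifies all copulas for which the law found in \cite{WW} holds. For an isotropic $\X$ with $\|\X\|_2^2/p$ uniformly integrable, it says that the Mar\v{c}enko--Pastur law holds if and only if
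\[
\|\X\|_2^2/p\to1\ \text{in probability}\qquad\text{and}\qquad n\Pr(|\X_1\T\X_2|>\eps p)\to0\ \text{ for all }\eps>0 .
\]
Thus only the length of one observation and the angle between two observations matter.

\begin{example}\label{ex2}
Let the copula be exchangeable, let $\bP$ be the projection orthogonal to $(1,\ldots,1)\T$, and put $y'=(p-1)/n$. By Lemma \ref{lem:pert} below we may replace $\Z$ by $\bP\Z\bP$. By symmetry, $\M$ then acts as a scalar $m$ on the range of $\bP$. The equations for Spearman's and Kendall's matrices become
\[
\frac1m=-z+\E\frac{\omega}{1+y'\omega m},\qquad
\frac1m=-z+\E\sum_j\lambda_j\frac{1-2y'\lambda_jm}{1+2y'\lambda_jm},
\]
where $\omega=3\|\bP\A_1\|_2^2/(p-1)$ and the $\lambda_j$ are the eigenvalues of $\bP\K_1\bP/(p-1)$.

For Gaussian data with all correlations equal to $\varrho\in(0,1)$, $\omega$ converges in law to the non-constant variable $\omega_\infty=12\var\{\Phi(\sqrt\varrho\,\xi+\sqrt{1-\varrho}\,\eta)\mid\xi\}$, with $\xi,\eta$ independent standard normal. Spearman's LSD has variance $y\E\omega_\infty^2$, while the limit of $\nu_n$ has variance $y(\E\omega_\infty)^2$. A factor that only rescales the LSD of Pearson's matrix therefore changes the shape of Spearman's.
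\end{example}

To sum up, one equation governs the four classical matrices, and near-orthogonality decides its validity. Our results concern the bulk of the spectrum and do not locate the extreme eigenvalues. When near-orthogonality fails, Theorem \ref{thm:all} covers Spearman's matrix only, and it leaves the sparse part as an expectation.

\section{Appendix}
We start with four lemmas. Let $d(F,G)=\sup|\int f\,dF-\int f\,dG|$, where $f$ ranges over functions whose Lipschitz constant and total variation are at most one. For a $p\times p$ matrix $\D$ with singular values $s_j(\D)$, let $\sigma(\D)=p^{-1}\sum_j\min\{s_j(\D),1\}$. It is bounded by the normalized rank, by the normalized trace norm and by $\|\D\|_2/\sqrt p$.

\begin{lemma}\label{lem:metric}
We have $L^2\le d\le3L$, and $d(F^{\bC},F^{\bC+\D})\le\sigma(\D)$ for symmetric $\bC,\D$. For distributions $F_n,G_n$ on $[0,\infty)$ with bounded means, $d(F_n,G_n)\to0$ if and only if $\int\log(x+t)\,d(F_n-G_n)\to0$ for all $t>0$. The latter convergence is then locally uniform in $t$.
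\end{lemma}
\begin{proof}
The first claim follows by integration by parts. For the second, split $\D$ according to whether its eigenvalues exceed one in modulus, and apply the rank inequality and Lidskii's inequality to the two parts. Finally, bounded means give tightness and the uniform integrability of $\log(x+t)$. These integrals determine a distribution, because their derivative in $t$ is its Stieltjes transform at $-t$.
\end{proof}

\begin{lemma}[{\cite[Chapters 4 and 18]{LP}}]\label{lem:poi}
Let $\Pi$ be a Poisson process with finite intensity measure $\lambda$, and let $\nabla_xf=f(\Pi+\delta_x)-f(\Pi)$. For bounded $f$ and nonnegative $g$,
\[
\int(\E\nabla_xf)^2\lambda(dx)\le\var f(\Pi)\le\int\E(\nabla_xf)^2\lambda(dx),\qquad
\E\sum_{x\in\Pi}g(x,\Pi)=\int\E g(x,\Pi+\delta_x)\lambda(dx).
\]
\end{lemma}

\begin{lemma}\label{lem:mono}
If $0\preceq\Q\preceq\Q'$, then $\Delta_{\Z}(\Q)\le\Delta_{\Z}(\Q')$.
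\end{lemma}
\begin{proof}
By monotone convergence we may assume that $\Z$ is bounded. With $\mathbf T=n\E(\Z\otimes\Z)\succeq0$, we have $\Delta_{\Z}(\Q)=\|\mathbf T^{1/2}(\Q\otimes\Q)\mathbf T^{1/2}\|_2^2$. Now $\Q\otimes\Q\preceq\Q'\otimes\Q'$, and the Frobenius norm is increasing on positive semidefinite matrices.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $\bet$ be as in Theorem \ref{thm:fam}. Every polynomial $P$ of degree at most $k$ satisfies $\E P(\bet)^4\le C_k\{\E P(\bet)^2\}^2$, where $C_k$ depends only on $k$. For every $\eps>0$ there is $k$, depending only on $\eps$, such that for every monotone $f$ with $|f|\le1$, the variable $f(\eta_j)$ is within $\eps$ in $L^2$ of a polynomial in $\eta_j$ of degree at most $k$.
\end{lemma}
\begin{proof}
The first claim is in \cite{CW} for log-concave laws. For spheres it follows from \cite{Bec} by expanding $P$ in spherical harmonics. Suppose that the second claim fails for a sequence $(f_k,\eta^{(k)})$, where $k\to\infty$ and the $\eta^{(k)}$ are standardized. These variables have uniformly exponential tails. Along a subsequence they converge in law to some $\eta$, which is log-concave with variance one or is a spherical marginal, and so has no atoms. By Helly's theorem we may assume that $f_k\to f$ at the continuity points of a monotone $f$. The exponential tails make polynomials dense in $L^2(\eta)$, so some $P$ has $\E\{f(\eta)-P(\eta)\}^2<\eps^2$. The same bound then holds for $(f_k,\eta^{(k)})$ when $k$ is large, a contradiction.
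\end{proof}

\begin{myproof}{Proposition \ref{prop:red}}
Only the second statement needs a proof. By Hoeffding's decomposition, $\btau_n-\hat\btau_n$ is a degenerate U-statistic. Since $\|\A_{12}\A_{12}\T\|_2=p$, we get $\E\|\btau_n-\hat\btau_n\|_2^2\le2p^2/\{n(n-1)\}=O(1)$. Lemma \ref{lem:metric} applies.
\end{myproof}

\begin{myproof}{Proposition \ref{prop:mde}}
After a shift we may take $b=0$ and prove (iii) for $\B+t\I$ with $t>0$. Denote the corresponding functional by $\cF_t$. Since $\Psi\ge0$, it tends to infinity at the boundary of the positive definite cone and at infinity, so it has a minimizer. Its critical points are the positive definite solutions of \eqref{mde} at $z=-t$.

Any two positive definite matrices lie on a curve $\Q_u=\Q^{1/2}e^{u\J}\Q^{1/2}$ with $\J$ symmetric. By the Cauchy--Binet formula, $\det(\I+\Z^{1/2}\Q_u\Z^{1/2})$ is a nonnegative combination of exponentials in $u$, so its logarithm is convex. Also, $\log\det\Q_u$ is affine and $\tr\{(\B+t\I)\Q_u\}$ is strictly convex. Hence $\cF_t$ is strictly convex along such curves, as in \cite{Wie}, and its critical point is unique. Since $\Gamma$ reverses the order $\preceq$, the iterates at $z=-t$ increase to this point, and
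\begin{equation}\label{Mbounds}
(t\I+\B+n\E\Z)^{-1}\preceq\M(-t)\preceq(t\I+\B)^{-1}.
\end{equation}

If $\Im\Q\succ0$, then $\bC=\Z^{1/2}(\I+\Z^{1/2}\Q\Z^{1/2})^{-1}\Z^{1/2}$ is well defined and $-\Im\bC=\bC^*(\Im\Q)\bC$. Thus $\|\bC\|\le\|(\Im\Q)^{-1}\|$ and $\Im\Gamma(\Q)\preceq0$. By induction, for $\Im z>0$ all iterates after the starting point have positive definite imaginary part and norm at most $1/\Im z$. The case $\Im z<0$ is symmetric. For $\Re z<0$ they likewise have positive definite real part and norm at most $1/|\Re z|$. By Vitali's theorem they converge on $\mathbb C\setminus[0,\infty)$ to an analytic $\M(z)$.

For a unit vector $\mathbf u$, the function $\mathbf u^*\M(z)\mathbf u$ has nonnegative imaginary part on $\mathbb C^+$ and is positive on $(-\infty,0)$. By \eqref{Mbounds}, $t\mathbf u^*\M(-t)\mathbf u\to1$ as $t\to\infty$. It is therefore the Stieltjes transform of a probability distribution on $[0,\infty)$. In particular $\Im\M\succ0$ on $\mathbb C^+$, so we may pass to the limit in the iteration. The bound on the mean follows from \eqref{Mbounds} as $t\to\infty$.

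Finally, criticality gives $\frac d{dt}\cF_t\{\M(-t)\}=\tr\M(-t)$. Moreover,
\[
p\log t\le\min\cF_t\le\cF_t(\I/t)\le p\log t+\tr(\B+n\E\Z)/t .
\]
Thus $\min\cF_t-p\int\log(x+t)\,d\mu$ is constant in $t$ and vanishes at infinity.
\end{myproof}

\begin{myproof}{Theorem \ref{thm:det}}
Let $\bS_s$ be a sum of a Poisson$(ns)$ number of copies of $\Z$. For $\D\succeq0$, put
\[
h(s,\D)=\E\log\det(\B+\D+\bS_s),\qquad \G=(\B+\D+\bS_s)^{-1},\qquad\bar\G=\E\G .
\]
Differentiating the Poisson series gives $\partial_sh=\E\Psi(\G)$, and the gradient in $\D$ is $\bar\G$. Below, $\Z$ and $\Z'$ are independent copies, independent of $\bS_s$. Adding the summand $\Z'$ changes $\G$ according to
\begin{equation}\label{jump}
-\nabla_{\Z'}\G=\G\Z'^{1/2}(\I+\Z'^{1/2}\G\Z'^{1/2})^{-1}\Z'^{1/2}\G\preceq\G\Z'\G .
\end{equation}
For $\bC,\bC_0\succeq0$, define $\beta(\bC,\bC_0)=\log\det(\I+\bC_0)+\tr\{(\I+\bC_0)^{-1}(\bC-\bC_0)\}-\log\det(\I+\bC)$. Taylor's formula gives
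\begin{equation}\label{taylor}
\frac{\|\bC-\bC_0\|_2^2}{2\{1+\max(\|\bC\|,\|\bC_0\|)\}^2}\le\beta(\bC,\bC_0)\le\frac12\|\bC-\bC_0\|_2^2 .
\end{equation}

\emph{The lower bounds.} Let $\M=\M(0)$, take $\D_s=(1-s)\Gamma(\M)$, and let $\G_s$ be the corresponding resolvent. Then $h(0,\D_0)=-\log\det\M$ and
\[
\frac d{ds}h(s,\D_s)=\Psi(\M)-\tr\{\M\Gamma(\M)\}-n\E\beta(\Z^{1/2}\G_s\Z^{1/2},\Z^{1/2}\M\Z^{1/2}).
\]
Since $\tr\{\M\Gamma(\M)\}=p-\tr(\B\M)$, integration yields the identity
\begin{equation}\label{sumrule}
\gap(\B,\Z)=n\int_0^1\E\beta(\Z^{1/2}\G_s\Z^{1/2},\Z^{1/2}\M\Z^{1/2})\,ds\ge0 .
\end{equation}
Fix $\Z$ with $\tr(\B^{-1}\Z)\le\ell$. As $\G_s,\M\preceq\B^{-1}$, both arguments of $\beta$ have norm at most $\ell$. By \eqref{taylor} and the first inequality of Lemma \ref{lem:poi}, applied to each entry of $\Z^{1/2}\G_s\Z^{1/2}$,
\[
\E(\beta\mid\Z)\ge\frac{sn}{2(1+\ell)^2}\,\E_{\Z'}\big\|\Z^{1/2}\E(\nabla_{\Z'}\G_s\mid\Z')\Z^{1/2}\big\|_2^2 .
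\]
By \eqref{jump} and the properties of $\check\Z'$,
\[
-(1+\ell)\E(\nabla_{\Z'}\G_s\mid\Z')\succeq\E(\G_s\check\Z'\G_s\mid\Z')\succeq\bar\G_s\check\Z'\bar\G_s .
\]
The last matrix has rank at most $r$, so
\[
\|\Z^{1/2}\bar\G_s\check\Z'\bar\G_s\Z^{1/2}\|_2\ge r^{-1/2}\tr(\Z\bar\G_s\check\Z'\bar\G_s)\ge r^{-1/2}\tr(\check\Z\bar\G_s\check\Z'\bar\G_s).
\]
Hence the gap is at least $\{2r(1+\ell)^4\}^{-1}\int_0^1s\,\Delta_{\check\Z}(\bar\G_s)\,ds$. The inverse is operator convex and $\Gamma(\M)\preceq n\E\Z$, so $\bar\G_s\succeq(\B+n\E\Z)^{-1}$. Lemma \ref{lem:mono} now gives \eqref{lower}.

\emph{The upper bound.} This time let $\D_s$ solve $\dot\D_s=-\Gamma(\bar\G_s)$ with $\D_1=0$, where $\G_s=(\B+\D_s+\bS_s)^{-1}$. The map $(s,\D)\mapsto\Gamma(\bar\G)$ is bounded, continuous and positive semidefinite. We extend it to all symmetric $\D$ through the positive part of $\D$, and Peano's theorem gives a solution with $\D_s\succeq0$.

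Put $\Q=(\B+\D_0)^{-1}$ and $J_s=\Psi(\bar\G_s)-\E\Psi(\G_s)$. By the concavity of $\Psi$,
\[
\frac d{ds}h(s,\D_s)=\Psi(\bar\G_s)-\tr\{\bar\G_s\Gamma(\bar\G_s)\}-J_s\ge\Psi(\Q)-\tr\{\Q\Gamma(\bar\G_s)\}-J_s .
\]
Since $\int_0^1\Gamma(\bar\G_s)\,ds=\D_0=\Q^{-1}-\B$, we get $\E\log\det\bS^\circ\ge\cF(\Q)-\int_0^1J_s\,ds$. Therefore the gap is at most $\int_0^1J_s\,ds$. By \eqref{taylor}, Lemma \ref{lem:poi}, \eqref{jump} and Lemma \ref{lem:mono},
\[
J_s\le\frac n2\E\|\Z^{1/2}(\G_s-\bar\G_s)\Z^{1/2}\|_2^2\le\frac{sn^2}2\E\{\tr(\Z\G_s\Z'\G_s)\}^2=\frac s2\E\Delta_{\Z}(\G_s)\le\frac s2\Delta_{\Z}(\B^{-1}).
\]
Integrating over $s$ proves \eqref{upper}.
\end{myproof}

\medskip
Theorem \ref{thm:det} lets us transfer perturbation bounds from matrices to $\mu(\B,\Z)$. The matrix model used below extends that of \cite{BG,CD}.

\begin{lemma}\label{lem:pert}
Let $\tilde\Z\succeq0$ be a function of $\Z$. Each of the following changes moves $\mu(\B,\Z)$, in the distance $d$, by at most the stated amount. The same bound holds for the expected distance by which it moves $F^{\bS}$ or $F^{\bS^\circ}$.
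\begin{enumerate}
\item Replacing $\B$ by $\B+\bC$, with $\bC$ symmetric: $\sigma(\bC)$.
\item Replacing $\Z$ by $\bP\Z\bP$, with $\bP$ a deterministic orthogonal projection of corank $r$: $2r/p$.
\item Replacing $\Z$ by $\tilde\Z\preceq\Z$: $n\E\tr(\Z-\tilde\Z)/p$.
\item Replacing $(\B,\Z)$ by $(\B+n\E(\Z-\tilde\Z),\tilde\Z)$: $(n\E\|\Z-\tilde\Z\|_2^2/p)^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $F^{\bS}$ and $F^{\bS^\circ}$, the bounds follow from Lemma \ref{lem:metric}. Let $\mathbf g$ be an independent uniform unit vector in $\mathbb R^k$. Let $\bS^{(k)}$ be the Poissonized sum for the pair $(\B\otimes\I_k,\Z\otimes\mathbf g\mathbf g\T)$, with $nk$ in place of $n$. The same four bounds hold for $F^{\bS^{(k)}}$. It thus suffices to show that $\E F^{\bS^{(k)}}\to\mu(\B,\Z)$ as $k\to\infty$, and for this we may assume $\B\succeq0$.

Equation \eqref{mde} for the new pair is solved by $\M\otimes\I_k$, so the new pair has the same law $\mu$. Since $k^2\E(\mathbf g_1\T\mathbf g_2)^4\le3$, Theorem \ref{thm:det} gives
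\[
\Big|\int\log(x+t)\,d(\mu-\E F^{\bS^{(k)}})\Big|\le\frac{3\Delta_{\Z}(\I/t)}{4pk}.
\]
This proves the claim for bounded $\Z$. In general, replacing $\Z$ by $\Z\,1(\tr\Z\le\ell)$ changes each of the two logarithmic integrals by at most $n\E(\tr\Z;\tr\Z>\ell)/(pt)$, uniformly in $k$. For $\mu$, this follows from Proposition \ref{prop:mde}(iii), because the minimizers are bounded by $\I/t$. Now let $\ell\to\infty$.
\end{proof}

\begin{myproof}{Theorem \ref{thm:gen}}
The distributions $\E F^{\bS^\circ}$ and $\mu(\B,\Z)$ have bounded means. Under the natural coupling, $\E\sigma(\bS-\bS^\circ)\le\sqrt n\,\E\tr\Z/p\to0$. If $\tr\Z\le\ell$, then changing one summand moves $F^{\bS}$ by at most $2\ell/p$. McDiarmid's inequality for a countable family of test functions, together with tightness, gives
\begin{equation}\label{conc}
d(F^{\bS},\E F^{\bS^\circ})\to0
\end{equation}
almost surely. In general, \eqref{conc} holds in probability by Lemma \ref{lem:pert}(iii) and uniform integrability. So we must show that \eqref{cond} is equivalent to $d\{\E F^{\bS^\circ},\mu(\B,\Z)\}\to0$. Put $w=\tr(\Q_0\Z_1\Q_0\Z_2)$. Since $\Q_0(n\E\Z)\Q_0\preceq\Q_0\preceq\I$,
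\begin{equation}\label{wb}
n\E(w\mid\Z_1)\le\tr\Z_1,\qquad w\le\tr\Z_1\tr\Z_2 .
\end{equation}

Assume \eqref{cond}. Let $\bP$ be the spectral projection of $\B+n\E\Z$ on $[0,\ell]$, which has corank at most $Cp/\ell$. Let $\tilde\Z=\bP\Z\bP\,1(\tr\Z\le\ell)$. As $\bP\preceq(1+\ell)\Q_0$, Lemma \ref{lem:mono} and \eqref{wb} give, for every $\eps>0$,
\[
n^{-1}\Delta_{\tilde\Z}(\I)\le(1+\ell)^4n\E(w^2;\tr\Z_1\le\ell,\tr\Z_2\le\ell)\le(1+\ell)^4\{C\eps+\ell^4n\Pr(w>\eps)\}.
\]
By \eqref{upper}, $\gap(\B+t\I,\tilde\Z)=o(p)$ for every $t>0$. Lemma \ref{lem:metric} gives the conclusion for $\tilde\Z$. Lemma \ref{lem:pert}(ii) and (iii) give it for $\Z$ when we let $\ell\to\infty$.

Conversely, assume the convergence. Then $\gap(\B+\I,\Z)=o(p)$ by Lemma \ref{lem:metric}. Fix $\eps$ and $\ell$, and put $\theta=\eps/(4\ell)$. Let $\check\Z$ be the spectral part of $\Z\,1(\tr\Z\le\ell)$ with eigenvalues above $\theta$, which has rank at most $\ell/\theta$. Define $\check w$ as $w$, with $\check\Z$ in place of $\Z$. Then \eqref{lower} gives $n\E\check w^2\to0$. If both traces are at most $\ell$, then $w\le\check w+2\theta\ell=\check w+\eps/2$. With \eqref{wb}, this yields
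\[
n\Pr(w>\eps)\le4\eps^{-2}n\E\check w^2+2\eps^{-1}\E(\tr\Z;\tr\Z>\ell).
\]
Letting $n\to\infty$ and then $\ell\to\infty$ proves \eqref{cond}.
\end{myproof}

\begin{myproof}{Theorem \ref{thm:rank}}
When $\tr\Z$ is bounded, \eqref{wb} shows that \eqref{cond} is equivalent to $n\E w^2\to0$. For $\W_n$ we have $n\E w^2=81\delta_n^\rho$. Proposition \ref{prop:red}, Theorem \ref{thm:gen} and \eqref{conc} then give the equivalence of (i) and (ii), with almost sure convergence.

\emph{The sample criterion.} For an $n\times p$ matrix $\bC$, let $\bH(\bC)=\I-(\I+\bC\bC\T)^{-1}$ and $\hat\delta(\bC)=n^{-1}\sum_{i\ne k}H_{ik}(\bC)^4\le1$. Then $\hat\delta_n=\hat\delta(\R/\sqrt n)$. The Cauchy--Schwarz inequality and the resolvent identity give
\[
|\hat\delta(\bC)-\hat\delta(\bC')|\le8n^{-1/2}\|\bH(\bC)-\bH(\bC')\|_2\le8n^{-1/2}\|\bC-\bC'\|_2 .
\]
Now let $\bC$ have rows $\Y_i\T=\sqrt{3/n}\,\A_i\T$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\|\R/\sqrt n-\bC\|_2^2=o(n)$ almost surely, as in \cite{WW}. So (iii) is equivalent to $\E\hat\delta(\bC)\to0$.

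Let $\G=(\I+\sum_{i\ge3}\Y_i\Y_i\T)^{-1}$. The leading $2\times2$ block of $\I-\bH(\bC)$ is the inverse of $\I_2+(\Y_i\T\G\Y_k)_{i,k\le2}$, whose determinant lies in $[1,C]$. Thus
\[
c|\Y_1\T\G\Y_2|\le|H_{12}(\bC)|\le|\Y_1\T\G\Y_2| .
\]
Since $\E\G\succeq(\I+\brho)^{-1}$, Jensen's inequality and Lemma \ref{lem:mono} give $\E\hat\delta(\bC)\ge c\delta_n^\rho$. For the reverse implication, let $\bP$ be the spectral projection of $\brho$ on $[0,\ell]$. The upper bound on $H_{12}$, applied to $\bC\bP$, and Lemma \ref{lem:mono} give $\E\hat\delta(\bC\bP)\le81(1+\ell)^4\delta_n^\rho$. The matrix $\bH(\bC)-\bH(\bC\bP)$ has rank at most $p/\ell$ and norm at most one. Hence $\E\hat\delta(\bC)\le81(1+\ell)^4\delta_n^\rho+C\ell^{-1/2}$, and (ii) is equivalent to (iii).

\emph{Kendall's matrix.} Here $\B=-\btau$ is not positive semidefinite, so we first modify the model. Let $\theta=p^{-1/4}$, let $\bP_i$ be the spectral projection of $\K_i$ on $(\theta p,\infty)$, and put $\K_i^+=\bP_i\K_i$. With $\Z=2\K_1/n$ and $\Z^+=2\K_1^+/n$, we have $\|\Z-\Z^+\|\le C\theta$ and $\|\Z-\Z^+\|_2^2\le C\theta$. By Lemma \ref{lem:pert}(iv), we may replace $(-\btau,\Z)$ by $(\btau-2\E\K_1^+,\Z^+)$.

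Let $\ba=(\I-\bP_1-\bP_2)\A_{12}$ and $\B^+=\E\ba\ba\T\succeq0$. Expanding the product gives
\[
\B^+=\btau-2\E\K_1^++2\bC,\qquad \bC=\E(\bP_1\A_{12}\A_{12}\T\bP_2)=\bC\T .
\]
We claim that $\sigma(\bC)\to0$. Using the pseudo-inverse, put $\boldsymbol\psi_{ik}=(\K_i^+)^{-1/2}\A_{ik}$, so that $\|\boldsymbol\psi_{ik}\|_2^2\le1/\theta$. Consider the space of square integrable $\mathbb R^p$-valued functions of $\X_1$. On it, let $\mathcal Tf=\E\{(\K_1^+)^{1/2}f(\X_1)\}$, and let $\mathcal H$ be the integral operator with kernel $\boldsymbol\psi_{12}\boldsymbol\psi_{21}\T$. Then $\bC=-\mathcal T\mathcal H\mathcal T^*$. The Hilbert--Schmidt norms of $\mathcal T$ and $\mathcal H$ are at most $\sqrt p$ and $1/\theta$. Therefore
\[
s_{3k-2}(\bC)\le s_k(\mathcal T)^2s_k(\mathcal H)\le p\theta^{-1}k^{-3/2},
\]
and $k=\lceil p^{9/10}\rceil$ proves the claim. By Lemma \ref{lem:pert}(i), we may pass to $(\B^+,\Z^+)$.

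Recall that $\A_{12}=\ba+\bP_1\A_{12}+\bP_2\A_{12}$ and $\E\K_1^+\preceq\btau$. These give $\B^+\preceq9\btau$ and
\[
\btau/3\preceq\B^++n\E\Z^+\preceq11\btau .
\]
So Theorem \ref{thm:gen} applies to $(\B^+,\Z^+)$. By Lemma \ref{lem:mono}, its condition is equivalent to $\Delta_{\Z^+}(\Q)=o(n)$ with $\Q=(\I+\btau)^{-1}$. Put $w=\tr(\Q\Z_1\Q\Z_2)$ and $w^+=\tr(\Q\Z_1^+\Q\Z_2^+)$. Then $w^+\le w\le w^++C\theta$ and $n\E w\le C$. It follows that $n^{-1}\Delta_{\Z^+}(\Q)=n\E w^2+O(\theta)=16\delta_n^\tau+O(\theta)$, which proves the equivalence.

Finally, changing one observation changes $\btau_n$ by at most $4p/n$ in trace norm. McDiarmid's inequality therefore makes the convergence almost sure.
\end{myproof}

\begin{myproof}{Theorem \ref{thm:fam}}
We treat both matrices at once. Let $\X'$ be an independent copy of $\X_1$. For Kendall's matrix put $\ba=\sign(\X_1-\X')$ and $\Q=(\I+\btau)^{-1}$. For Spearman's matrix put $\ba=\A_1$ and $\Q=(\I+\brho)^{-1}$. Let $\J_1=\E(\ba\ba\T\mid\X_1)$, let $\J_2$ be an independent copy, and put $w=n^{-2}\tr(\Q\J_1\Q\J_2)\le C$. We must show that $n\E w^2\to0$.

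(i) By Jensen's inequality, $n\E w^2\le n^{-3}\E(\ba\T\Q\ba')^4$, where $\ba'$ is an independent copy of the exchangeable vector $\ba\in[-1,1]^p$. Let $\bar a$ be the average of its coordinates, and let $\bP$ be as in Example \ref{ex2}. By symmetry,
\[
\ba\T\Q\ba'=q_1p\,\bar a\bar a'+q_2\,\ba\T\bP\ba',\qquad 0<q_1\le(1+p\E\bar a^2)^{-1},\quad0<q_2\le1 .
\]
Since $\E\bar a^4\le\E\bar a^2$, the first term has fourth moment at most $p^2$. Given $\ba'$ and the unordered coordinates of $\ba$, the second term is a centered permutation statistic with bounded terms. Its fourth moment is $O(p^2)$ by Azuma's inequality. Hence $n\E w^2=O(1/n)$.

(ii) Fix $\eps>0$. We construct a finite dimensional space $\mathcal V$ of functions of the latent variables of $\X_1$ with two properties:
\begin{itemize}
\item[(a)] $\E f^4\le\kappa(\E f^2)^2$ for all $f\in\mathcal V$, where $\kappa=o(n)$;
\item[(b)] for all $j$ and all monotone $\phi$ with $|\phi|\le1$, the variable $\phi(x_{1j})$ is within $3\eps$ of $\mathcal V$ in $L^2$.
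\end{itemize}
By quantile transformations we may take $\xi$ uniform on $(0,1)^r$. Divide this cube into $h^r$ equal cells, with $h=\lceil4r/\eps^2\rceil$. Discard the mixture components of weight less than $\eps^2/m$, whose total weight is at most $\eps^2$. Take $k$ from Lemma \ref{lem:poly}. Let $\mathcal V$ consist of the functions that vanish on the discarded components and are polynomials in $\bet$ of degree at most $k$ on each cell of each remaining component. Each such piece has probability at least $\eps^2/(mh^r)$, so (a) holds with $\kappa=C_kmh^r/\eps^2$.

For (b), fix a component. The function $f=\phi\circ g_j$ is bounded by one and monotone in each argument. Let $\xi'$ be uniform on the cell containing $\xi$. Changing one coordinate at a time gives $\E|f(\xi,\eta_j)-f(\xi',\eta_j)|\le2r/h$, so the mean square difference is at most $\eps^2$. We can therefore freeze $\xi$ at one point of each cell, with $L^2$ error at most $\eps$. Lemma \ref{lem:poly}, applied to the frozen functions, completes (b).

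For fixed $\X'$, project each coordinate of $\ba$ orthogonally on $\mathcal V$. Call the result $\mathbf b$, and put $\mathbf e=\ba-\mathbf b$. Write $n^{-2}\Q\J_2\Q=\sum_l\mathbf u_l\mathbf u_l\T$, so that $w=\sum_l\E_{\X'}(\mathbf u_l\T\ba)^2$. Define $w_b$ and $w_e$ in the same way from $\mathbf b$ and $\mathbf e$. Note that $\Q(\E\J_1)\Q\preceq\I$ and that $\mathbf u_l\T\mathbf b$ is the projection of $\mathbf u_l\T\ba$. Minkowski's inequality, (a) and (b) give
\[
\{\E(w_b^2\mid\J_2)\}^{1/2}\le\sqrt\kappa\,\E(w\mid\J_2)\le\frac{\sqrt\kappa\,p}{n^2},\qquad
\E w_e\le\frac{\E\|\mathbf e\|_2^2}{n^2}\le\frac{9\eps^2p}{n^2}.
\]
Since $w\le4\max(w_b,w_e)$ and $w\le C$, we have $w^2\le16w_b^2+Cw_e$. Thus $n\E w^2\le C(\kappa/n+\eps^2)$. Let $n\to\infty$ and then $\eps\to0$.
\end{myproof}

\begin{myproof}{Theorem \ref{thm:all}}
\emph{The decomposition.} Let $e(k)$ be the infimum of $\E\|\Y-\U\|_2^2$ over $k$-sparse $\U$. It is nonincreasing and at most $\E\|\Y\|_2^2=p/n$. Hence some $k=2^l$ with $0\le l\le2p/(n\eps)$ has $e(k)-e(2k)\le\eps/2$. Choose a set of $kn$ vectors that achieves $e(k)$ within $\eps/2$. Let $\U$ be the orthogonal projection of $\Y$ on the nearest subspace spanned by $k$ of them, and let $\V=\Y-\U$. For $\U'$ as in \eqref{regular}, the vector $\U+(\V\T\U')\U'$ is $2k$-sparse. Therefore $e(2k)\le\E\|\V\|_2^2-\E(\V\T\U')^2$, which gives \eqref{regular}.

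\emph{Interpolation.} By Proposition \ref{prop:red}, \eqref{conc} and Lemma \ref{lem:metric}, the left side of \eqref{general} equals $\Lambda/p+o(1)$ almost surely, where $\Lambda=\E\log\det(t\I+\sum_{i\le N}\Y_i\Y_i\T)$. Fix $\Q$ with $0\preceq\Q\preceq\I/t$, and put $q=\V\T\Q\V$. Let $\bz$ equal $\Y$ with probability $s$ and $\U/\sqrt{1+q}$ with probability $1-s$, the choice being independent of $\Y$. For $\D\succeq0$, put
\[
\G=\Big(t\I+\D+\sum_{i=1}^N\bz_i\bz_i\T\Big)^{-1},\qquad\bar\G=\E\G,\qquad h(s,\D)=-\E\log\det\G .
\]
With $\Y=\U+\V$ independent of $\G$, differentiation of the Poisson series gives
\begin{equation}\label{ds}
\partial_sh=n\E\log(1+q)+n\E\log\frac{1+\Y\T\G\Y}{1+\U\T\G\U+q}.
\end{equation}
We claim that, uniformly in $s$, $\Q$ and $\D$,
\begin{equation}\label{decouple}
\E|\Y\T\G\Y-\U\T\G\U-\V\T\bar\G\V|\le C\sqrt\eps .
\end{equation}
The variable inside equals $2\V\T\bar\G\U+\V\T(\G-\bar\G)\ba$, with $\ba=\V+2\U$. The vector $\bar\G\U$ is bounded and $k$-sparse, so \eqref{regular} controls the first term. For the second, adding a point $\bz$ changes $\G\bz$ into $\G\bz/(1+\bz\T\G\bz)$, and this denominator is bounded. The upper variance bound and the identity in Lemma \ref{lem:poi} therefore give
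\[
\E\{\V\T(\G-\bar\G)\ba\}^2\le C\,\E\sum_{i=1}^N(\V\T\G\bz_i)^2(\ba\T\G\bz_i)^2\le C\,\E\max_{i\le N}(\V\T\G\bz_i)^2 ,
\]
where we used $\sum_i(\ba\T\G\bz_i)^2\le\ba\T\G\ba\le C$. Condition on the Poisson sample, and split the bounded vectors $\G\bz_i$ into $\lceil N/n\rceil$ groups of size at most $n$. Within a group, the maximizing vector is a $1$-sparse function of $\Y$. By \eqref{regular}, the last expectation is at most $C\eps\E\lceil N/n\rceil\le2C\eps$. This proves \eqref{decouple}.

Now define
\[
\Gamma_{\Q}(s,\D)=n\E\int_0^1\frac{\V\V\T\,du}{1+\U\T\G\U+\V\T\{(1-u)\Q+u\bar\G\}\V}.
\]
By \eqref{ds} and \eqref{decouple},
\[
\partial_sh=n\E\log(1+q)+\tr\{\Gamma_{\Q}(s,\D)(\bar\G-\Q)\}+O(n\sqrt\eps).
\]
For fixed $n$, the field $\Gamma_{\Q}(s,\D)$ is positive semidefinite, bounded, jointly continuous and Lipschitz in $\D$. So the equation $\dot\D_s=-\Gamma_{\Q}(s,\D_s)$ with $\D_1=0$ has a unique solution $\D_s\succeq0$, and $\D(\Q):=\D_0$ is continuous in $\Q$. Along this solution, the term $\tr(\Gamma_{\Q}\bar\G)$ cancels in $\frac d{ds}h(s,\D_s)$. Integrating over $s$, we obtain
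\begin{equation}\label{everyQ}
\Lambda=\cG_t\{\Q,\D(\Q)\}+O(n\sqrt\eps)\quad\text{uniformly in }\Q .
\end{equation}
In particular, $\Lambda\le\inf_{\Q}\sup_{\D}\cG_t+O(n\sqrt\eps)$.

For the reverse inequality, consider
\[
\Q\mapsto\E\Big\{t\I+\D(\Q)+\sum_{i=1}^N\frac{\U_i\U_i\T}{1+\V_i\T\Q\V_i}\Big\}^{-1}.
\]
This is a continuous map of the compact convex set $\{0\preceq\Q\preceq\I/t\}$ into itself, so it has a fixed point $\Q_*$ by Brouwer's theorem. The fixed point equation says that the gradient of the concave function $\cG_t(\Q_*,\cdot)$ vanishes at $\D(\Q_*)$. Hence \eqref{everyQ} gives $\Lambda=\sup_{\D}\cG_t(\Q_*,\D)+O(n\sqrt\eps)$, which proves \eqref{general}.
\end{myproof}

\begin{myproof}{Theorem \ref{thm:mp}}
For $t>0$, put $b=1-y_n+y_nt\,m(-t)\in(0,1]$, $\M_0=(t\I+b\bSig)^{-1}$ and $q=\Y\T\M_0\Y$. The Mar\v{c}enko--Pastur equation says that $m(-t)=\tr\M_0/p$, or equivalently $b=1/(1+\E q)$. In particular $t\le t/b\le t+C$.

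Let $\cF_t$ be the functional of the pair $(t\I,\Y\Y\T)$, and let $\M$ be its minimizer. Let $\cF_t^0$ be obtained from $\cF_t$ by replacing $\Psi(\Q)$ with $n\log\{1+\tr(\bSig\Q)/n\}$. Then $\M_0$ is a critical point of $\cF_t^0$. Differentiating in $t$, as in Proposition \ref{prop:mde}, gives $\cF_t^0(\M_0)=p\int\log(x+t)\,d\nu_n$. By Theorem \ref{thm:det} and Jensen's inequality,
\begin{equation}\label{chain}
\E\log\det(t\I+\bS^\circ)\le\cF_t(\M)\le\cF_t(\M_0)\le\cF_t^0(\M_0).
\end{equation}
Together with \eqref{conc}, this proves the first assertion. By Lemma \ref{lem:metric}, $L(F^{\bS},\nu_n)\to0$ in probability if and only if all three differences in \eqref{chain} are $o(p)$ for every $t$, and they are then $o(p)$ locally uniformly in $t$. By Theorem \ref{thm:gen}, the first difference is $o(p)$ for every $t$ exactly when (i) holds. The third difference is $n\{\log(1+\E q)-\E\log(1+q)\}$.

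Suppose that $L(F^{\bS},\nu_n)\to0$ in probability. Every sufficiently large fixed $s$ equals $t_n/b(t_n)$ for some $t_n\in[1,s]$, and then $\M_0=b^{-1}(\bSig+s\I)^{-1}$. Since the third difference is $o(p)$ and $\E q$ is bounded, strict concavity gives $q-\E q\to0$ in probability. So (ii) holds for $f(x)=1/(x+s)$. These functions span a dense subspace of $C_0[0,\infty)$, and (ii) follows.

Conversely, assume (i) and (ii), and fix $t$. The functions $1/(t+bx)$ with $b\in[t/(t+C),1]$ form a compact subset of $C_0[0,\infty)$. So (ii) and uniform integrability give $\E|q-\E q|\to0$, and the third difference is $o(p)$. For the second, write $\M=\M_0^{1/2}e^{\J}\M_0^{1/2}$. By \eqref{Mbounds}, $b\M_0\preceq\M\preceq\I/t$. Hence $(\log b)\I\preceq\J\preceq e^{\J}$, and $|\Y\T\M_0^{1/2}\J\M_0^{1/2}\Y|\le C\|\Y\|_2^2$. The gradient of $\cF_t$ at $\M_0$ is $n\E[\{(1+q)^{-1}-b\}\Y\Y\T]$. Convexity along the curve $\M_0^{1/2}e^{u\J}\M_0^{1/2}$ now gives
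\[
\cF_t(\M_0)-\cF_t(\M)\le Cn\,\E\Big(\|\Y\|_2^2\,\Big|\frac1{1+q}-\frac1{1+\E q}\Big|\Big)=o(n).
\]
All three differences are therefore $o(p)$.
\end{myproof}

\end{document}
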